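# Instance-optimal active learning of convex functions in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a Lipschitz convex function on a convex body in $\mathbb R^d$, in the supremum norm, from $n$ noisy evaluations at adaptively chosen points. For $d=1$, a single algorithm is known to be nearly optimal at every individual function. We prove that this holds in every dimension, with a loss that is polynomial in $d$ and $\log n$. Our learner competes with a verifier who is told the function in advance and only has to check it. Up to this loss, the optimal error at $f$ under unit noise is $\inf_\varepsilon\{\varepsilon+\sqrt{N_\varepsilon(f)/n}\}$. Here $N_\varepsilon(f)$ is the number of affine pieces needed to approximate $f$ within $\varepsilon$, plus the same number for its convex conjugate. No smoothness, curvature or margin condition is imposed.

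## 1 Introduction

We determine how many noisy evaluations it takes to learn a given convex function. A learner chooses a point, observes the value of the function there with noise, and chooses the next point in the light of what it has seen. In the end it must be accurate on the whole domain. This situation arises when a value function is fitted by simulation, or when the trade-off between several objectives is mapped by optimizing their weighted sums.

Some convex functions are much easier to learn than others. A paraboloid has to be measured everywhere, while a piecewise affine function may need only a few well-placed measurements. The learner does not know where these belong. Our goal is one algorithm that does nearly as well, at every function, as a procedure designed for that function alone.

### 1.1 Distinctive features of the problem

On an interval, a piecewise affine function has about as many breakpoints as pieces, and bisection locates both. In higher dimensions the numbers of vertices and facets can be very different, and faces of intermediate dimension can far outnumber both.

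This matters because values are inexact. An approximate minimizer may lie in the middle of a face, so a learner that collects such points may pay for faces instead of vertices. Moreover, a general convex function has no vertices to find. It has only an unknown, non-unique best polyhedral approximation, with which the learner must compete.

Our **contributions** are:

- A randomized search that, with probability at least $1/2$, finds a point able to replace a vertex of the best approximation. It needs a number of approximate function values polynomial in $d$ and the logarithm of the inverse precision (§3).
- A learner whose query cost is linear in $N_\varepsilon(f)$, and a lower bound of the same form for procedures that know $f$. Together they give instance optimality in every dimension (§4).
- Explicit rates, including a nearly parametric rate for piecewise affine functions that no nonadaptive design attains (§6).

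The guarantees concern the number of queries. We do not claim running time polynomial in $d$.

### 1.2 Related work

The closest work is that of Simchowitz, Jamieson, Suchow and Griffiths (2018). For $d=1$ they give an adaptive sampling rule and a function-specific lower bound that match up to logarithmic factors. To our knowledge, no such result was known for any $d\ge2$. Function-specific benchmarks for nonadaptive univariate convex regression go back to Cai, Low and Xia (2013) and Cai and Low (2015). For multivariate random designs, Han and Wellner (2016) and Kur and Putterman (2022) study $L_2$ rates, and Datta, Mukherjee and Sen (2024) construct multivariate confidence bands.

Without noise, refining an inner and an outer approximation together is the sandwich method (Rote, 1992). Daskalakis, Diakonikolas and Yannakakis (2016) compare a method of this kind with the best approximation of each planar convex curve. Costs of the form "vertices plus facets" are known for exact probing of polytopes (Dobkin, Edelsbrunner and Yap, 1986). An analogue holds for monotone Boolean functions, with DNF and CNF sizes (Bshouty et al., 1996). These exact results recover the true vertices or terms, which we cannot do.

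Several of our ingredients are borrowed. Isolating a solution by a random perturbation is due to Mulmuley, Vazirani and Vazirani (1987). Bounding a number of stages by determinant doubling is standard in linear bandits (Awerbuch and Kleinberg, 2004). Rounding a fractional cover at logarithmic cost is classical (Lovász, 1975), and Clarkson (1993) treats polytope approximation as a covering problem. Minimization from inexact values is credited in Appendix A.

Section 2 sets up the model and the benchmark. Section 3 defines the learner, and Section 4 states its guarantees. Section 5 discusses computation, and Section 6 works out examples. The results of Sections 3 and 4 are proved in the Appendix.

## 2 Formulation: model and benchmark

Let $\Omega$ and $P$ be known convex bodies (compact, with nonempty interior) in the Euclidean unit ball of $\mathbb R^d$. Let $\mathcal C$ be the class of functions $f:\Omega\to\mathbb R$ that have a subgradient in $P$ at every point. If $P$ is the unit ball, $\mathcal C$ is the class of all convex $1$-Lipschitz functions on $\Omega$.

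At time $s$ the learner chooses $x_s\in\Omega$ and observes
$$Y_s=f(x_s)+\xi_s .$$
Conditionally on the past and on $x_s$, the noise $\xi_s$ is centered and $\sigma$-sub-Gaussian, with $\sigma\ge0$ known. For the benchmark and the lower bounds, the noise is i.i.d. $N(0,\sigma^2)$. The loss is $\|\hat f-f\|_\infty$.

The letter $C$ denotes absolute constants, which do not depend on $d$, $\Omega$, $P$, $\sigma$ or $f$. For $\varepsilon,\delta\in(0,1/2]$ we write
$$\Lambda=d\log\frac{8}{\varepsilon\delta}.$$

### 2.1 The informed verifier

A *verifier for $f$ at distance $\varepsilon$* is a sequential, possibly randomized, querying procedure that may depend on $f$ and $\varepsilon$. It must accept with probability at least $3/4$ when the true function is $f$. It must accept with probability at most $1/4$ when the true function is any $g\in\mathcal C$ with $\|g-f\|_\infty=\varepsilon$. Define
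$$r_n(f)=\inf\{\varepsilon>0:\ f\text{ has a verifier at distance }\varepsilon\text{ that makes at most }n\text{ queries}\}.$$

This is a lower bound for local minimax estimation. Suppose an estimator has error below $\varepsilon/2$, with probability at least $3/4$, at every $g\in\mathcal C$ within distance $\varepsilon$ of $f$. Accepting when $\|\hat f-f\|_\infty<\varepsilon/2$ then gives a verifier. A learner whose error is comparable to $r_n(f)$ therefore competes with estimators tailored to a neighborhood of $f$.

## 3 The primal–dual learner

For $x\in\Omega$ and $p\in P$, define the conjugate and the Fenchel–Young gap by
$$f^*(p)=\max_{y\in\Omega}\{p\cdot y-f(y)\},\qquad G(x,p)=f(x)+f^*(p)-p\cdot x .$$
Thus $G(x,p)$ is the height of $f$ at $x$ above its supporting affine function of slope $p$.

**Definition 1.** For $\varepsilon>0$, let
$$V_\varepsilon(f)=\min\Big\{|S|:\ S\subseteq\Omega,\ \min_{v\in S}G(v,p)\le\varepsilon\ \text{ for all }p\in P\Big\},$$
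$$F_\varepsilon(f)=\min\Big\{|T|:\ T\subseteq P,\ \min_{q\in T}G(x,q)\le\varepsilon\ \text{ for all }x\in\Omega\Big\},$$
and let $N_\varepsilon(f)=V_\varepsilon(f)+F_\varepsilon(f)$.

The number $F_\varepsilon$ counts the supporting affine functions needed to approximate $f$ within $\varepsilon$ by their maximum. The number $V_\varepsilon$ does the same for $f^*$, whose pieces correspond to vertices of the graph of $f$.

**Lemma 1.** *The gap $G$ is convex and $2$-Lipschitz in each argument and takes values in $[0,4]$. For all $x$ and $p$, $\min G(x,\cdot)=\min G(\cdot,p)=0$. Moreover,*
$$G(x,p)-G(y,p)-G(x,q)+G(y,q)=(q-p)\cdot(x-y),\tag{1}$$
*so $G(x,\cdot)-G(y,\cdot)$ is affine. Finally, $N_\varepsilon(f)\le2(9/\varepsilon)^{d/2}$ for $\varepsilon\le1$.*

The learner uses its queries only through the following *operations*.

**Lemma 2.** *Each operation below can be performed with at most $\Lambda^C(1+\sigma^2/\varepsilon^2)$ queries. Conditionally on the past, it errs with probability at most $\delta$.*

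1. *Given $x\in\Omega$ or $p\in P$, compute $\tilde f(x)$ or $\tilde f^*(p)$ within $\varepsilon$ of $f(x)$ or $f^*(p)$.*
2. *Given $p\in P$ and a nonempty compact convex $K\subseteq\Omega$, minimize $G(\cdot,p)$ over $K$ to within $\varepsilon$.*
3. *Given $x\in\Omega$ and a nonempty compact convex $K\subseteq P$, minimize $G(x,\cdot)$ over $K$ to within $\varepsilon$.*

*The last two operations return a point of $K$ even when they err.*

Both lemmas are symmetric under the exchange of $(\Omega,f)$ and $(P,f^*)$.

Fix a precision $\varepsilon\in(0,1/2]$. Let $k$ be the least positive integer with $2^k>(1+4k/\varepsilon^2)^d$, so that $k\le Cd\log(2d/\varepsilon)$. Set
$$\lambda=\frac1{4k},\qquad \rho=\frac1{160k^3},\qquad \beta=\frac1{6kd^2},\qquad t=\frac{4\sqrt d\,\varepsilon}{\beta^2\rho}.\tag{2}$$
Then $5\varepsilon\le\lambda t$ and $t\le\Lambda^C\varepsilon$.

**Algorithm 1 (vertex search from a slope $p_0\in P$).** Set $A_0=\varepsilon^2I$ and write $\|u\|_j=(u^\top A_j^{-1}u)^{1/2}$. For stages $j=0,1,\dots$:

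1. Draw $p_j'$ uniformly from $R_j=\{p\in P:\|p-p_j\|_j\le\rho\}$.
2. Find $x_j\in\Omega$ with $G(x_j,p_j')\le\varepsilon$.
3. Consider the $2d$ sets $H=\{q\in P:\pm e_i^\top A_j^{-1/2}(q-p_j')\ge1\}$. For each nonempty one, find $q_H\in H$ minimizing $G(x_j,\cdot)$ over $H$ to within $\varepsilon$, and estimate $G(x_j,q_H)$ to within $2\varepsilon$.
4. If no estimate is at most $t+3\varepsilon$, return $x_j$.
5. Otherwise let $q_j$ be a point $q_H$ whose estimate is at most $t+3\varepsilon$, and set
$$u_j=q_j-p_j',\qquad p_{j+1}=p_j'+\lambda u_j,\qquad A_{j+1}=A_j+u_ju_j^\top .$$

Step 3 asks whether $x_j$ is also nearly optimal for some distant slope. If it is, a small move toward that slope confines all later near-minimizers to a thin slab. The matrix $A_j$ records these slabs, and they allow larger random perturbations at later stages.

The *facet search from a point $x_0\in\Omega$* is the same algorithm with $(\Omega,f)$ and $(P,f^*)$ exchanged. It returns a slope.

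**Algorithm 2 (the learner).** Start with singletons $S\subseteq\Omega$ and $T\subseteq P$. Store $\tilde f(v)$ for each $v\in S$ and $\tilde f^*(q)$ for each $q\in T$. Define
$$f_T(x)=\max_{q\in T}\{q\cdot x-\tilde f^*(q)\},\qquad \varphi_S(p)=\max_{v\in S}\{p\cdot v-\tilde f(v)\},$$
$$\Delta(x,p)=p\cdot x-f_T(x)-\varphi_S(p).$$
Repeat the following steps.

1. If $\Delta\le11t$ on $\Omega\times P$, stop and return $\hat f=f_T$.
2. Otherwise choose $(x_0,p_0)$ with $\Delta(x_0,p_0)>11t$ and perform a *round*. Add the output of the vertex search from $p_0$ to $S$. Add the output of the facet search from $x_0$ to $T$.

The algorithm is cut off after $m_{\max}=\lceil8(9/\varepsilon)^{d/2}+8\log(2/\delta)\rceil$ rounds. Each operation is run with error probability $\delta_0=\delta/(32dk\,m_{\max})$.

## 4 Instance optimality of the learner

Fix a set $S^\star$ attaining $V_\varepsilon(f)$. It appears only in the analysis. The *cell* of $v\in S^\star$ is
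$$P_v=\{p\in P:\ G(v,p)\le G(v',p)\text{ for all }v'\in S^\star\}.$$
The cells cover $P$, and $G(v,\cdot)\le\varepsilon$ on $P_v$. By (1), they are convex and overlap only in null sets.

The analysis rests on the following property of the search.

**Proposition 1.** *Algorithm 1 stops within $k$ stages. Let $\hat x$ be its output and $p'$ its last random draw. There is an event $D$, of conditional probability at least $1/2$ given everything before the search, such that the following hold whenever no operation errs.*

*(a) For all $x\in\Omega$, $\ G(x,p_0)\le2G(x,p')+3t$.*

*(b) On $D$, there is $v\in S^\star$ such that $p'\in P_v$ and $G(\hat x,q)\le t$ for all $q\in P_v$.*

Part (b) says that $\hat x$ can replace $v$ on its entire cell. Part (a) ensures that this cell is a new one whenever $S$ served the starting slope badly. This gives the main upper bound.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1/2]$ and $f\in\mathcal C$. With probability at least $1-\delta$, Algorithm 2 makes at most*
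$$\Lambda^C\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)N_\varepsilon(f)$$
*queries and returns $\hat f\in\mathcal C$ with $\|\hat f-f\|_\infty\le12t\le\Lambda^C\varepsilon$. On the same event, $\hat f$ is a maximum of at most $\lceil4N_\varepsilon(f)+8\log(2/\delta)\rceil$ affine functions.*

Knowing $f$ in advance does not help much.

**Theorem 2.** *Let $\varepsilon\in(0,1]$ and $f\in\mathcal C$. When the true function is $f$, every verifier for $f$ at distance $\varepsilon$ makes in expectation at least*
$$\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\frac{N_{2\varepsilon}(f)}{12\,d\log(5/\varepsilon)}$$
*queries.*

The two bounds yield instance optimality, both for a fixed accuracy and for a fixed budget.

**Theorem 3.** *(i) Let $\sigma\ge0$ and $\varepsilon\le1/4$. Suppose $f$ has a verifier at distance $\varepsilon$ that makes $n$ queries in expectation under $f$. Then, with probability at least $1-\delta$, Algorithm 2 with precision $2\varepsilon$ makes at most $\Lambda^Cn$ queries and has error at most $\Lambda^C\varepsilon$.*

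*(ii) Let $\sigma=1$, $n\ge2$ and $\Lambda_n=d\log(8n/\delta)$. Define*
$$\omega_n(f)=\inf_{\varepsilon>0}\Big\{\varepsilon+\sqrt{N_\varepsilon(f)/n}\Big\}.$$
*Then $\omega_n(f)\le C\sqrt{d\log n}\;r_n(f)$. There is one algorithm that makes at most $n$ queries and returns a function $\hat f$ and a number $w$ such that, for every $f\in\mathcal C$, with probability at least $1-\delta$,*
$$\|\hat f-f\|_\infty\le w\le\Lambda_n^C\,\omega_n(f).$$
*In particular, its error is at most $\Lambda_n^{C}\,r_n(f)$.*

The band $\hat f\pm w$ is thus valid over the whole class, and its width adapts to the individual function.

## 5 Algorithms and computation

**The searches.** Each search performs $O(dk)$ operations, each of which is a function evaluation or a convex minimization. Beyond queries, it needs uniform samples, centroids and inertia ellipsoids of explicitly known convex sets.

**The stopping test.** Maximizing $\Delta$ uses no queries, but it is a nonconvex problem. Since $\Delta$ is $2$-Lipschitz in each argument, it suffices to inspect $\varepsilon$-nets of $\Omega$ and $P$. This changes the maximum by at most $4\varepsilon$, which the bound $12t$ absorbs. The test then inspects at most $(3/\varepsilon)^{2d}$ pairs, a number polynomial in $1/\varepsilon$ for fixed $d$.

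**Exponents.** The absolute exponent $C$ produced by our proofs is large, and we have not tried to reduce it.

## 6 Worked examples

Throughout this section, $\sigma=1$.

### 6.1 Piecewise affine functions

Let $\Omega$ be a polytope. Let $g$ be a maximum of $m_1$ affine functions with slopes in $P$, and suppose its epigraph has $m_2$ vertices. Each function $g(x)-p\cdot x$ is minimized at the projection of one of these vertices. Hence $N_\varepsilon(g)\le m_1+m_2$ for all $\varepsilon>0$.

The gaps of $f$ and $g$ differ by at most $2\|f-g\|_\infty$. For every $f\in\mathcal C$, Theorem 3 therefore gives
$$\|\hat f-f\|_\infty\le\Lambda_n^C\inf_g\Big\{\|f-g\|_\infty+\sqrt{\frac{m_1(g)+m_2(g)}{n}}\Big\}.$$
The bound does not depend on angles, sizes of faces, or the number of intermediate faces.

### 6.2 The worst case

Lemma 1 with $\varepsilon=9n^{-2/(d+4)}$ gives $\omega_n(f)\le Cn^{-2/(d+4)}$ for every $f$. If this $\varepsilon$ exceeds one, use $N_4(f)=2$ instead.

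The order is attained when $\Omega$ and $P$ are the unit ball and $f(x)=|x|^2/2$. Here $G(x,p)=|x-p|^2/2$, and a volume comparison gives $V_\varepsilon\ge(2\varepsilon)^{-d/2}$.

### 6.3 Both counts are needed

Let $\Omega$ and $P$ be the unit ball. For $f=0$ we have $F_\varepsilon=1$ and $G(x,p)=|p|-p\cdot x$. A point $v$ serves only those unit slopes that lie within $\sqrt{2\varepsilon}$ of it. Hence $V_\varepsilon$ is at least of order $\varepsilon^{-(d-1)/2}$ for fixed $d$. For $f(x)=|x|$ the two counts are exchanged.

### 6.4 Adaptive sampling is needed

Let $\Omega$ be the unit ball, and let $P$ be an inscribed regular simplex with vertices $p_0,\dots,p_d$. For $|z|\le1/2$ and $\varepsilon\le1/(2d)$, consider
$$f_z(x)=\max_ip_i\cdot(x-z)\qquad\text{and}\qquad\max(f_z,\varepsilon).$$
They differ only on the simplex $\{f_z<\varepsilon\}$, which lies within distance $d\varepsilon$ of $z$. Taking for $S$ the point $z$, or the vertices of that simplex, shows that both functions have complexity at most $2d+3$ at every precision. Our learner therefore has error $\Lambda_n^C/\sqrt n$ on all of them.

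At least $(4d\varepsilon)^{-d}$ of these simplices are disjoint. Suppose a nonadaptive design allows error below $\varepsilon/2$, with probability $3/4$, on all these functions. By inequality (8) below, it must place at least $\varepsilon^{-2}$ expected queries in each simplex. Thus $n\ge\varepsilon^{-2}(4d\varepsilon)^{-d}$, and for fixed $d$ its error is at least of order $n^{-1/(d+2)}$.

# Appendix

We use three classical facts about a convex body $K\subset\mathbb R^d$ with centroid $c$. Let $B$ denote the unit ball.

- **(K1)** Every halfspace with $c$ on its boundary contains at least a fraction $1/e$ of the volume of $K$ (Grünbaum, 1960).
- **(K2)** There are affine coordinates with origin $c$ in which $B\subseteq K\subseteq dB$ (Kannan, Lovász and Simonovits, 1995).
- **(K3)** If $z\in K$, then $c-(z-c)/d\in K$. This follows from (K2).

## A Minimization from inexact values

Results of the following type are known (Nemirovski and Yudin, 1983; Agarwal et al., 2013; Belloni et al., 2015). We prove the form that we need. Taking finite differences at a random point follows Lee, Sidford and Vempala (2018).

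**Lemma 3.** *Let $K\subset\mathbb R^d$ be nonempty, compact and convex. Let $\psi:K\to\mathbb R$ be convex and continuous, with $\max\psi-\min\psi\le4$. There are a number $\eta\ge\varepsilon/\Lambda^C$ and a randomized procedure, neither depending on $\psi$, with the following properties. The procedure asks for at most $\Lambda^C$ values of $\psi$ and returns $\hat y\in K$. Outside an event of probability at most $\delta$, if every answer is within $\eta$ of the truth, then $\psi(\hat y)\le\min\psi+\varepsilon$.*

*Proof.* A singleton is trivial. Passing to the affine hull, assume that $K$ has dimension $d$. Put
$$a=\frac1{4d^2},\quad \alpha=\frac1{8d^2},\quad \zeta=\frac{\varepsilon}{40d^2},\quad h=\frac{a\alpha}{4d\log(1+8/\zeta)},\quad \eta=\frac{\zeta h}2 .$$
Starting from $K_0=K$, we make $J=\lceil6d\log(8/\varepsilon)\rceil$ cuts. For the $j$th cut, use the coordinates of (K2) for the current body $K_j$.

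*An approximate subgradient.* Draw $y$ uniformly from $[-a,a]^d$, so that $|y|\le1/(4d)$. Let
$$b_i^+=\frac{\psi(y+he_i)-\psi(y)}h,\qquad b_i^-=\frac{\psi(y)-\psi(y-he_i)}h .$$
The observed versions $\tilde b_i^\pm$ are within $\zeta$ of these. Accept $y$ if
$$|\tilde b_i^+-\tilde b_i^-|\le\alpha|\tilde b_i^+|+4\zeta\quad\text{for all }i.$$
Every subgradient $s$ at $y$ satisfies $b_i^-\le s_i\le b_i^+$. At an accepted point, the vector $\tilde s=\tilde b^+$ therefore obeys
$$|\tilde s-s|\le\alpha|\tilde s|+5\zeta\sqrt d.\tag{3}$$

With accurate answers, acceptance is guaranteed if
$$b_i^+-b_i^-\le\alpha(|b_i^+|+\zeta)\quad\text{for all }i.\tag{4}$$
We show that (4) has probability at least $1/2$. Let $\theta(b)=\operatorname{sign}(b)\log(1+|b|/\zeta)$, so that $\theta'(b)=1/(\zeta+|b|)$. If (4) fails for $i$, then
$$\theta(b_i^+)-\theta(b_i^-)\ge\frac{\alpha}{1+\alpha}\ge\frac\alpha2.$$

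Fix the other coordinates of $y$. Then $b_i^+=\chi(y_i)$ and $b_i^-=\chi(y_i-h)$ for a nondecreasing function $\chi$. All points involved lie in $B/2$, where $\psi$ is $8$-Lipschitz, so $|\chi|\le8$. Consequently
$$\mathbb E\big[\theta(b_i^+)-\theta(b_i^-)\big]=\frac1{2a}\Big(\int_{a-h}^a\theta\circ\chi-\int_{-a-h}^{-a}\theta\circ\chi\Big)\le\frac ha\log(1+8/\zeta)=\frac\alpha{4d}.$$
The difference is nonnegative. Markov's inequality and a union bound over $i$ prove the claim.

Allow $\lceil\log_2(J/\delta)\rceil$ draws for each cut, and return an arbitrary point of $K$ if none is accepted. The probability that all draws for some cut violate (4) is at most $\delta$.

*The cut.* Let $y_j$ be the accepted point. Put $\nu=\tilde s/|\tilde s|$, or any unit vector if $\tilde s=0$. Remove from $K_j$ all points $z$ with $\nu\cdot z>1/(2d)$. Since $|z-y_j|\le2d$, (3) shows that each removed point satisfies
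$$\psi(z)-\psi(y_j)\ge s\cdot(z-y_j)\ge\frac{|\tilde s|}{4d}-2d\big(\alpha|\tilde s|+5\zeta\sqrt d\big)\ge-\frac\varepsilon4 .$$

The removed set contains
$$\frac1{2d}\,\nu+\Big(1-\frac1{2d}\Big)\big(K_j\cap\{z:\nu\cdot z>0\}\big).$$
By (K1), it has at least a fraction $1/(2e)>1/6$ of the volume of $K_j$. Hence $\operatorname{vol}K_J<(\varepsilon/8)^d\operatorname{vol}K$.

*The output.* Let $y^\star$ minimize $\psi$. On the set $y^\star+(\varepsilon/8)(K-y^\star)$ we have $\psi\le\min\psi+\varepsilon/2$. This set has larger volume than $K_J$, so one of its points was removed. Thus some $y_j$ has $\psi(y_j)\le\min\psi+3\varepsilon/4$. Returning the $y_j$ with the smallest observed value loses at most a further $2\eta\le\varepsilon/4$. ∎

## B Proofs

### B.1 The gap and the operations

*Proof of Lemma 1.* Both $f$ and $f^*$ are convex and $1$-Lipschitz. This gives the convexity and Lipschitz claims for $G$. The definition of $f^*$ gives $G\ge0$ and $\min G(\cdot,p)=0$. Also $G(x,p)=0$ when $p$ is a subgradient at $x$, so $\min G(x,\cdot)=0$. Since $\Omega$ has diameter at most $2$, we get $G\le4$. Identity (1) follows by expansion.

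The last claim uses the argument of Dudley (1974) and Bronshtein and Ivanov (1975). Take a maximal family of zeros $(x_i,p_i)$ of $G$ whose sums $x_i+p_i$ are more than $2\sqrt\varepsilon$ apart. The sums lie in $2B$, so the family has at most $(1+2/\sqrt\varepsilon)^d\le(9/\varepsilon)^{d/2}$ members.

For any zero $(x,p)$ of $G$, maximality and (1) give an index $i$ with
$$G(x_i,p)+G(x,p_i)=(p-p_i)\cdot(x-x_i)\le\tfrac14|x+p-x_i-p_i|^2\le\varepsilon .$$
Every $x$ and every $p$ occurs in some zero. Hence $\{x_i\}$ and $\{p_i\}$ are admissible in Definition 1. ∎

*Proof of Lemma 2.* Averaging $1+\lfloor2\sigma^2\eta^{-2}\log(2/\delta')\rfloor$ responses at $x$ gives $f(x)$ within $\eta$, except with probability $\delta'$.

The function $x\mapsto f(x)-p\cdot x$ differs from $G(\cdot,p)$ by a constant. Lemma 3, fed with averaged responses, therefore gives operation 2. Applying operation 2 with $K=\Omega$ and precision $\eta/2$, and then evaluating $f$ at its output within $\eta/2$, gives $f^*(p)$ within $\eta$. This completes operation 1. Feeding such values of $q\mapsto f^*(q)-q\cdot x$ to Lemma 3 gives operation 3.

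In each use of Lemma 3, assign half the permitted error probability to its exceptional event and divide the rest equally among its requests. The lemma is nested at most twice. Each level multiplies the number of requests by at most $\Lambda^C$, and divides the precision and the error probability by at most $\Lambda^C$. ∎

### B.2 The search

*Proof of Proposition 1.*

**Termination.** Since $q_j$ lies in one of the sets $H$, we have $\|u_j\|_j\ge1$. Hence
$$\det A_{j+1}=(1+\|u_j\|_j^2)\det A_j\ge2\det A_j .$$
Also $|u_j|\le2$. After $k$ updates we would have $2^k\varepsilon^{2d}\le\det A_k\le(\varepsilon^2+4k)^d$, contrary to the choice of $k$. This argument holds even if operations err.

**Part (a).** Put $\Gamma=G+3t$. We prove that, for every $x\in\Omega$ and every move that the algorithm makes,
$$\Gamma(x,p_j')\ge(1-\lambda)\Gamma(x,p_j),\tag{5}$$
$$\Gamma(x,p_{j+1})\ge(1-\lambda)\Gamma(x,p_j')+\lambda G(x,q_j).\tag{6}$$
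There are fewer than $2k$ moves, and $(1-\lambda)^{2k}\ge1/2$. So along any part of the path $p_0,p_0',p_1,\dots$ on which these inequalities hold, $\Gamma(x,\cdot)$ at an earlier slope is at most twice its value at a later one. For the whole path this gives $\Gamma(x,p_0)\le2\Gamma(x,p')$, which is (a).

To prove (6), note that $G(x_j,p_j')\le\varepsilon\le\lambda t$ and $G(x_j,q_j)\le t+5\varepsilon\le2t$. The function $G(x,\cdot)-G(x_j,\cdot)$ is affine, and $G(x_j,p_{j+1})\ge0$. Therefore
$$
\begin{aligned}
G(x,p_{j+1})&\ge(1-\lambda)\big[G(x,p_j')-G(x_j,p_j')\big]+\lambda\big[G(x,q_j)-G(x_j,q_j)\big]\\
&\ge(1-\lambda)G(x,p_j')+\lambda G(x,q_j)-3\lambda t .
\end{aligned}
$$
Adding $3t$ gives (6).

We prove (5) by induction on $j$. Suppose it holds at all earlier stages, and let $Z=\{x\in\Omega:G(x,p_j)\le t\}$. For $x\in Z$ we have $\Gamma(x,p_j)\le4t$. Hence, for $i<j$, both $\Gamma(x,p_i')$ and $\Gamma(x,p_{i+1})$ are at most $8t$. By (6), $G(x,q_i)\le8t/\lambda=32kt$. Identity (1) now gives
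$$|u_i\cdot(x-y)|\le8t+32kt\le40kt\qquad(x,y\in Z,\ i<j).$$
Since $j\le k-1$,
$$(x-y)^\top A_j(x-y)\le4\varepsilon^2+j(40kt)^2\le k(40kt)^2 .$$
Let $w=p_j'-p_j$, so that $\|w\|_j\le\rho$. By Cauchy–Schwarz,
$$|w\cdot(x-y)|\le40k^{3/2}\rho\,t\le\lambda t\qquad(x,y\in Z).$$

Fix $y$ with $G(y,p_j)=0$. Take any $x\in\Omega$ and put $g=G(x,p_j)$. If $g\le t$, then $x\in Z$. If $g>t$, then $y+(t/g)(x-y)\in Z$ by convexity. In both cases $|w\cdot(x-y)|\le\lambda(t+g)$. By (1),
$$G(x,p_j')=g+G(y,p_j')-w\cdot(x-y)\ge(1-\lambda)g-\lambda t .$$
This implies (5).

**The event $D$.** Call the draw $p_j'$ *deep* if the following two conditions hold:

- (D1) $\|p_j'-p_j\|_j\le(1-\beta)\rho$.
- (D2) For some $v\in S^\star$, we have $p_j'\in P_v$ and $p_j'-\beta(z-p_j')\in P_v$ for all $z\in P_v\cap R_j$.

Condition on everything before the draw, so that $R_j$ is a fixed convex body containing $p_j$. Condition (D1) holds on $p_j+(1-\beta)(R_j-p_j)\subseteq R_j$. It therefore fails with probability at most $1-(1-\beta)^d\le\beta d$.

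The sets $K=P_v\cap R_j$ partition $R_j$ up to null sets. Take one with positive volume and centroid $c$, and put $\gamma=\beta(d+1)$. Let $p=(1-\gamma)y+\gamma c$ with $y\in K$. For $z\in K$, the point $z'=c-(z-c)/d$ lies in $K$ by (K3), and
$$p-\beta(z-p)=(1+\beta)(1-\gamma)\,y+\beta\gamma\,c+\beta d\,z' .$$
The coefficients are nonnegative and sum to one, so this point lies in $K$. Thus (D2) holds on a fraction at least $(1-\gamma)^d\ge1-\beta d(d+1)$ of each such $K$.

A draw therefore fails to be deep with conditional probability at most $3\beta d^2=1/(2k)$. Let $D$ be the event that all draws are deep. It has conditional probability at least $1/2$, whatever the operations return.

**Part (b).** Let $j$ be the last stage, so that $p'=p_j'$ and $\hat x=x_j$. Take $v$ from (D2).

Every $q\in P$ with $\|q-p'\|_j\ge\sqrt d$ belongs to one of the sets $H$. If such a point had $G(\hat x,q)\le t$, the estimate for that set would be at most $t+3\varepsilon$, and the algorithm would not have stopped. Hence
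$$G(\hat x,q)>t\qquad\text{whenever }q\in P\text{ and }\|q-p'\|_j\ge\sqrt d.\tag{7}$$

Consider the affine function $\ell=G(\hat x,\cdot)-G(v,\cdot)$. We have $\ell(p')\le\varepsilon$. On $P_v$ we have $\ell\ge-\varepsilon$ and $G(\hat x,\cdot)\le\ell+\varepsilon$. For $z\in P_v\cap R_j$, condition (D2) gives $\ell(p')-\beta\big(\ell(z)-\ell(p')\big)\ge-\varepsilon$. Therefore
$$\ell(z)-\ell(p')\le2\varepsilon/\beta .$$

Now let $q\in P_v$ satisfy $\|q-p'\|_j\le\sqrt d$. By convexity and (D1), the point $z=p'+(\beta\rho/\sqrt d)(q-p')$ lies in $P_v\cap R_j$. Since $\ell$ is affine,
$$G(\hat x,q)\le\ell(q)+\varepsilon\le2\varepsilon+\frac{2\sqrt d\,\varepsilon}{\beta^2\rho}\le t .$$

If $P_v$ contained a point farther than $\sqrt d$ from $p'$ in the norm $\|\cdot\|_j$, then by convexity it would contain one at distance exactly $\sqrt d$. The last display would then contradict (7). Hence the display covers all of $P_v$. ∎

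### B.3 The upper bound

*Proof of Theorem 1.* Each stage uses at most $6d$ operations, so the algorithm uses at most $16dk\,m_{\max}$ in total. With probability at least $1-\delta/2$, none of them errs. Since $\log(1/\delta_0)\le\Lambda^C$, each round costs at most $\Lambda^C(1+\sigma^2/\varepsilon^2)$ queries.

Put $e_T(x)=\min_{q\in T}G(x,q)$ and $e_S(p)=\min_{v\in S}G(v,p)$. If no operation errs, then
$$|f(x)-f_T(x)-e_T(x)|\le\varepsilon,\qquad\big|\Delta(x,p)-e_T(x)-e_S(p)+G(x,p)\big|\le2\varepsilon .$$

**Accuracy.** Suppose the stopping test is passed. Given $x$, choose $p$ with $G(x,p)=0$. Then $0\le e_T(x)\le11t+2\varepsilon$. Hence $|f(x)-f_T(x)|\le11t+3\varepsilon\le12t$.

**Progress.** Call $v\in S^\star$ *captured* if some $x\in S$ satisfies $G(x,\cdot)\le t$ on $P_v$. Fix $T^\star$ attaining $F_\varepsilon(f)$, and define its captured elements symmetrically. Captured elements stay captured.

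At the start of a round, $e_T(x_0)+e_S(p_0)>11t-2\varepsilon\ge10t$. Suppose $e_S(p_0)\ge e_T(x_0)$, so that $e_S(p_0)>5t$. Call the round *good* if the event $D$ occurs in its vertex search.

In a good round, Proposition 1(b) gives $v$ with $p'\in P_v$ that is captured after the round. Suppose $v$ had already been captured by some $x\in S$. Then $G(x,p')\le t$, and Proposition 1(a) gives $G(x,p_0)\le5t$. This contradicts $e_S(p_0)>5t$. Hence $v$ is newly captured.

If instead $e_S(p_0)<e_T(x_0)$, use the facet search to define a good round. The same argument captures a new element of $T^\star$. Thus, when no operation errs, there are at most $N_\varepsilon(f)$ good rounds.

**Number of rounds.** Each round is good with conditional probability at least $1/2$. Count rounds that are never performed as good, and let $m=\lceil4N_\varepsilon(f)+8\log(2/\delta)\rceil$. By Lemma 1, $m\le m_{\max}$. By the Azuma–Hoeffding inequality, more than $m/4\ge N_\varepsilon(f)$ of the first $m$ rounds are good, except with probability $e^{-m/8}\le\delta/2$.

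So with probability at least $1-\delta$, no operation errs and fewer than $m$ rounds are performed. The algorithm then stops by passing its test, with $|T|\le m\le\Lambda^CN_\varepsilon(f)$. ∎

### B.4 The lower bound

*Proof of Theorem 2.* Let $\mu(E)$ be the expected number of queries in a Borel set $E\subseteq\Omega$ when the true function is $f$. Put $\bar n=\mu(\Omega)$, which we may assume finite.

Suppose $g\in\mathcal C$ satisfies $\|g-f\|_\infty=\varepsilon$ and $g=f$ outside $E$. The acceptance probabilities under $f$ and $g$ differ by at least $1/2$. Runs with the same noise and the same internal randomness agree until the first query in $E$. Hence $\mu(E)\ge1/2$.

If $\sigma>0$, the chain rule bounds the Kullback–Leibler divergence between the two transcripts by $\mu(E)\varepsilon^2/(2\sigma^2)$. This is the usual change of measure for sequential experiments, as in Kaufmann, Cappé and Garivier (2016). By Pinsker's inequality, the divergence is at least $1/2$. Altogether,
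$$\mu(E)\ge\max\Big(\frac12,\frac{\sigma^2}{\varepsilon^2}\Big)\ge M:=\frac13\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big).\tag{8}$$

**Raising the function.** For $p\in P$, let
$$g_p(y)=\max\{f(y),\ p\cdot y-f^*(p)+\varepsilon\}=f(y)+\big(\varepsilon-G(y,p)\big)_+ .$$
This function lies in $\mathcal C$ and is at distance exactly $\varepsilon$ from $f$. By (8), the set $E_p=\{y:G(y,p)<\varepsilon\}$ has $\mu(E_p)\ge M$.

Take an $\varepsilon/2$-net of $P$ with at most $(5/\varepsilon)^d$ points. Draw $s=\lfloor(\bar n/M)\,d\log(5/\varepsilon)\rfloor+1$ independent points from $\mu/\bar n$. The probability that they miss $E_p$ for some $p$ in the net is at most $(5/\varepsilon)^de^{-sM/\bar n}<1$. So some set of at most $s$ points meets all these sets.

Since $G$ is $2$-Lipschitz in $p$, that set is admissible for $V_{2\varepsilon}$. Using $\bar n\ge M$, we obtain
$$V_{2\varepsilon}(f)\le s\le2(\bar n/M)\,d\log(5/\varepsilon).$$

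**Lowering the function.** For $x\in\Omega$, let
$$g^x(y)=\max_{q\in P}\Big\{q\cdot y-f^*(q)-\big(\varepsilon-G(x,q)\big)_+\Big\}.$$
The maximum is attained, so $g^x\in\mathcal C$. Moreover,
$$f(y)-g^x(y)=\min_{q\in P}\Big\{G(y,q)+\big(\varepsilon-G(x,q)\big)_+\Big\}.$$
Let $q(y)$ be the zero of $G(y,\cdot)$ with the least norm, which is a Borel function of $y$. Then
$$0\le f(y)-g^x(y)\le\big(\varepsilon-G(x,q(y))\big)_+\le\varepsilon,\qquad f(x)-g^x(x)=\varepsilon .$$

By (8), $\mu\{y:G(x,q(y))<\varepsilon\}\ge M$ for every $x$. Repeat the sampling argument with a net of $\Omega$ and the image of $\mu/\bar n$ under $y\mapsto q(y)$. It gives the same bound for $F_{2\varepsilon}(f)$.

Adding the two bounds gives $N_{2\varepsilon}(f)\le4(\bar n/M)\,d\log(5/\varepsilon)$, which is the claim. ∎

### B.5 Instance optimality

*Proof of Theorem 3.* Part (i) follows by inserting Theorem 2 into Theorem 1 at precision $2\varepsilon$. We prove part (ii).

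**Comparison with $r_n$.** Suppose $f$ has a verifier at distance $\varepsilon$ with at most $n$ queries. If $\varepsilon>1$, then $N_4(f)=2$ gives $\omega_n(f)\le5\le5\varepsilon$.

If $\varepsilon\le1$, then (8) with $g=f+\varepsilon$ gives $\varepsilon\ge n^{-1/2}$. Theorem 2 then yields
$$\omega_n(f)\le2\varepsilon+\sqrt{N_{2\varepsilon}(f)/n}\le\varepsilon\Big(2+\sqrt{12\,d\log(5\sqrt n)}\Big).$$
Taking the infimum over $\varepsilon$ proves the first assertion.

**The algorithm.** Spend one query at an arbitrary point, and use the response as a constant estimate. Its error is at most $w_0=2+\sqrt{2\log(4/\delta)}$, except with probability $\delta/2$.

Next, let $J=\lceil\log_2n\rceil$. Run Algorithm 2 successively with precisions $\varepsilon_j=2^{-j}$, $j=1,\dots,J$, each with error probability $\delta/(2J)$, until the budget is exhausted. Each run has a known error bound $12t\le\Lambda_n^C\varepsilon_j$. Among the constant estimate and the completed runs, return the one with the smallest bound, and let $w$ be that bound.

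**Its error.** Consider the same sequence of runs without a budget. With probability at least $1-\delta$, the bound $w_0$ holds and every run satisfies Theorem 1. We work on this event, on which $\|\hat f-f\|_\infty\le w$.

Since $N_\varepsilon$ is nonincreasing in $\varepsilon$, the total cost up to and including run $j$ is at most $L\,N_{\varepsilon_j}(f)/\varepsilon_j^2$, where $L=\Lambda_n^C\ge1$. Choose $\varepsilon$ with $\varepsilon+\sqrt{N_\varepsilon(f)/n}\le2\omega_n(f)$, and put $s=2\sqrt L\,\omega_n(f)$. Then $s\ge\varepsilon$ and $s\ge n^{-1/2}\ge2^{-J}$.

If $s\le1/2$, choose $j$ with $s\le\varepsilon_j<2s$. The cost up to and including run $j$ is at most
$$\frac{L\,N_\varepsilon(f)}{s^2}=\frac{N_\varepsilon(f)}{4\,\omega_n(f)^2}\le n .$$
So this run is completed within the budget, and $w\le2\Lambda_n^Cs$.

If $s>1/2$, then $w\le w_0\le2w_0s$. In both cases $w\le\Lambda_n^C\,\omega_n(f)$ after enlarging $C$. ∎
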